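\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{privdef}{Privacy Definition}
\newtheorem{secthm}{Security Theorem}
\newtheorem{insecthm}{Vulnerability Theorem}
\newtheorem{seclem}{Security Lemma}
\newtheorem*{floodlem}{Flooding Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Pure $\epsilon$-Private Information Retrieval from Anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much worst-case ($\delta=0$) privacy an ideal anonymity system can
give to one-round information retrieval from a single untrusted server that
answers by table lookup. Users must be allowed to abort with some probability
$\beta$. When aborts are independent of the query, we characterize the attainable
$\epsilon$: up to an arbitrarily small loss, a large anonymity set leaves the
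adversary only the test of whether all of a user's requests lie in a fixed set.
For $n$ one-bit records and $K\ge3$ one-bit answers, the best value of
$\beta(e^\epsilon-1)$ over all numbers of users lies between $(1-\beta)2^{-K}-1/n$
and $64(1-\beta)2^{-K}$. For fixed $\epsilon,\beta>0$ with $\beta e^\epsilon<1$,
such retrieval is equivalent to smooth locally decodable codes, with the number of
users in the role of the code length. Finally, for any fixed $\gamma>0$, an encoded
database and $n^{1+\gamma}$ users give negligible $\epsilon$ and $\beta$ at
polylogarithmic cost. In this last scheme aborts can be removed, either by a full
download of negligible probability from a passive server, or by using several
servers of which one is honest.
\end{abstract}

\section{Introduction}

Information-theoretic Private Information Retrieval (PIR)~\cite{CGKS} needs servers
that do not all collude, and without preprocessing their work is linear in the size
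of the database. Toledo, Danezis and Goldberg~\cite{TDG} proposed to lower this cost
by relaxing the goal. In their \emph{$\epsilon$-private} PIR, no observation makes
one query more than $e^\epsilon$ times as likely as another. They prefer this pure
guarantee to one with an additive term $\delta$, since it excludes even rare
observations that rule out a query. Their central claim is that composition with an
anonymity system drives $\epsilon$ to zero as the number of users grows.

As they point out, their Composition Lemma is an average-case statement. Later work
on the shuffle model proved amplification rigorously for
$\delta>0$~\cite{EFMRTT,CSUZZ}, and showed that there is none for $\delta=0$ when
each user sends one message~\cite{BC}. This leaves the original question open for
users who send several unlinkable requests. How much pure privacy can anonymity
give them, and at what cost?

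We answer this question for a single server, or equivalently for servers that all
collude. The difficulty is that pure privacy must also hold when the cover traffic
happens to be very unbalanced and hides nothing. Our users therefore replace their
query, with small probability, by many copies of one random request. The more
unbalanced a batch is, the better such a \emph{flood} explains it, and we show that
this explanation keeps pace with the evidence about the query.

\vspace{2mm}
\noindent Our results, for an ideal anonymity system and servers that answer by
table lookup, are as follows.
\begin{itemize}
\item We prove a worst-case composition theorem and its converse. A \emph{subset
test} asks whether all of one user's requests fall in a given set. No number of
users reduces the leakage to these tests. With flooding and enough users, the total
leakage comes arbitrarily close to it. For query-independent aborts the two
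statements match (Vulnerability Theorem~\ref{v:subset}, Security
Theorem~\ref{s:comp}).
\item We find what an unlimited anonymity set achieves at a fixed cost. With one-bit
records, $K\ge3$ one-bit answers, abort probability $\beta$ and a large database,
the optimal value of $\beta(e^\epsilon-1)$ is $\Theta((1-\beta)2^{-K})$. In
particular $\epsilon$ does not tend to zero with the number of users (Vulnerability
Theorem~\ref{v:bits}, Security Theorem~\ref{s:chor}).
\item For fixed $\epsilon,\beta>0$ with $\beta e^\epsilon<1$, we show that pure
privacy is equivalent to smooth locally decodable codes. With two one-bit answers it
needs $2^{\Omega(n)}$ users for $n$ records, whereas $(\epsilon,\delta)$-privacy
needs $O(n\log(1/\delta))$ (Vulnerability Theorem~\ref{v:code}, Security
Theorem~\ref{s:code}).
\item We obtain $\delta=0$ and negligible $\epsilon$ and $\beta$ with
polylogarithmic communication and server work, from $n^{1+\gamma}$ users and an
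encoded database. The scheme can be made always correct, at polylogarithmic expected
cost with one passive server, or at polylogarithmic worst-case cost per server when
one of several servers is honest (Security
Theorems~\ref{s:curve}--\ref{s:multi}).
\end{itemize}

Related work follows below. Section~\ref{sec:def} fixes the model and
Section~\ref{sec:neg} proves the limits of anonymity. Section~\ref{sec:pos} gives
four private systems, and Section~\ref{sec:abort} removes aborts from the last of
them. We compare the systems in Section~\ref{sec:cmp} and conclude in
Section~\ref{sec:end}.

\subsection{Related Work}

PIR over anonymous channels was introduced by Ishai, Kushilevitz, Ostrovsky and
Sahai~\cite{IKOS}. They hide the points of a random low-degree curve among noise,
under a computational assumption, and our fourth system uses the same kind of query.
Gasc\'on et al.~\cite{GIKLMR} give other computational schemes. The closest
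unconditional result is by Ishai, Kelkar, Lee and Ma~\cite{IKLM}, who achieve cost
$O(n^\gamma)$ and statistical error $1/\mathrm{poly}(n)$ with one server and
polynomially many users. Without anonymity, sublinear work is possible after
preprocessing, using non-colluding servers~\cite{BIM,HR} or lattice
assumptions~\cite{LMW}.

For differentially private retrieval, Patel, Persiano and Yeo~\cite{PPY} consider
one server with unencoded records and no anonymity. They show that an always-correct
pure scheme must touch all $n$ records, and they study schemes that may fail. Albab
et al.~\cite{AIVG} use batches and dummy queries to reach constant amortized cost
with $\delta>0$. The link between multi-server PIR and smooth codes is due to Katz
and Trevisan~\cite{KT}.

Pure privacy in the shuffle model has been studied mainly for
summation~\cite{GGKMPV,GKM}. From that work we take the idea that a user should
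occasionally drop its input and send noise, as well as the word flooding. Subset
tests are a limiting case of the generating-function tests of~\cite{GGKMPV}, and
correspond to the AND tests of~\cite{BIVW}. That bounded independence fools them is
due to Even et al.~\cite{EGLNV}. Our Fourier estimate for additive shares follows the
pattern used for leakage-resilient secret sharing~\cite{BDIR}.

\section{Definitions and Pure $\epsilon$-Privacy}\label{sec:def}

\subsection{Notation}

\textbf{Entities.} A database $X$ has $n\ge2$ records of $b$ bits. The server holds
a table of cells $T_X[a]$ with addresses $a\in[N]$. The map $X\mapsto T_X$ is public
and arbitrary. A set of addresses \emph{determines} record $i$ if any two databases
whose tables agree on the set have the same record $i$.

There are $u$ users with independent coins. In a \emph{mechanism}, a user with query
$i\in[n]$ sends exactly $K$ addresses, possibly with repetitions. We write $R_i$ for
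the set of these addresses. The query and the coins also decide whether the user
\emph{aborts}, which has probability at most $\beta$. If it does not abort, $R_i$
must determine record $i$. Aborts are \emph{oblivious} if they have probability
exactly $\beta$ and the distribution of the addresses sent on an abort does not
depend on $i$.

The anonymity system gives the server all $uK$ addresses in uniformly random order,
and returns each requested cell to its sender.

\vspace{2mm}
\noindent\textbf{Costs.} We count the cells sent to one user, $C_m$, and the cells
read for one user, $C_p$. In a mechanism both equal $K$.

\subsection{Privacy Definition}

\textbf{Threat Model.} The adversary is computationally unbounded and sees
everything the server sees. It also sees traffic volumes, which in a mechanism are
constant. As in~\cite{TDG}, corrupt servers are passive and the other users keep
their coins secret. An abort is local to the user and is not announced;
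Section~\ref{sec:abort} dispenses with this assumption.

\vspace{2mm}
\noindent\textbf{Security Definitions.} We use the definition of~\cite{TDG}, except
that the adversary chooses the other users' queries freely, as is usual in
differential privacy. Our lower bounds use this freedom.

\begin{privdef}
A system is \emph{$\epsilon$-private} if
$\Pr(\mathcal O\mid Q)\le e^\epsilon\Pr(\mathcal O\mid Q')$ for every observation
$\mathcal O$ and all query vectors $Q,Q'\in[n]^u$ that differ in one user.
\end{privdef}

The weaker $(\epsilon,\delta)$-privacy asks for this inequality on sets of
observations, with $\delta$ added on the right. Our second definition involves one
user and no anonymity system.

\begin{privdef}
A \emph{$k$-probe scheme} is a table together with random sets
$S_1,\dots,S_n\subseteq[N]$ of size at most $k$, such that $S_i$ always determines
record $i$. It is \emph{$(\epsilon,\delta)$-subset-private} if
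\[
\Pr(S_i\subseteq A)\le e^{\epsilon}\Pr(S_j\subseteq A)+\delta
\qquad\text{for all } i,j\in[n] \text{ and } A\subseteq[N].
\]
\end{privdef}

A probe scheme is \emph{regular} if its sets always have size exactly $k$. It is
\emph{$c$-smooth} if $\Pr(a\in S_i)\le c/N$ for all $a$ and $i$. Every scheme is
$N$-smooth. A scheme with small $c$ is a smooth locally decodable code~\cite{KT}
that makes no errors on uncorrupted tables.

\section{Limits of $\epsilon$-Private Systems}\label{sec:neg}

\subsection{Subset Tests}

Write $p_i(A)=\Pr(R_i\subseteq A)$.

\begin{insecthm}\label{v:subset}
If a mechanism is $\epsilon$-private for some number of users, then
$p_i(A)\le e^\epsilon p_j(A)$ for all $i,j,A$. If its aborts are oblivious and
$\beta<1$, the sets $R_i$ conditioned on not aborting form an
$(\epsilon,\delta)$-subset-private probe scheme with
\begin{equation}\label{eq:delta}
\delta=\frac{\beta(e^\epsilon-1)}{1-\beta}.
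\end{equation}
\end{insecthm}
\begin{proof}
Let all other users query $i$, and consider the event that the whole batch lies in
$A$. Privacy gives $p_i(A)^u\le e^\epsilon p_j(A)p_i(A)^{u-1}$, which implies the
first claim. For the second, substitute
$p_i(A)=(1-\beta)\Pr(S_i\subseteq A)+\beta g(A)$, where $g(A)\le1$ does not depend
on $i$.
\end{proof}

Three consequences shape our designs.
\begin{itemize}
\item \emph{Requests must be separated.} If $K=1$, as when a user's requests travel
in one bundle, singleton sets $A$ show that the mechanism is already
$\epsilon$-private without anonymity~\cite{BC}.
\item \emph{Mechanisms must abort.} Suppose $\beta=0$ and let $A$ be a possible value
of $R_1$. Then $p_i(A)>0$ for every $i$, so $K$ cells determine the whole database.
\item \emph{The database must be encoded.} If the cells are just the records, some
$i$ has $\Pr(i\in R_1)\le K/n$. Taking $A=[n]\setminus\{i\}$ gives
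$K\ge(1-\beta e^\epsilon)n$.
\end{itemize}

\subsection{Short Downloads}

\begin{insecthm}\label{v:bits}
With one-bit records and one-bit cells, every $\epsilon$-private mechanism satisfies
\[
\beta(e^\epsilon-1)\ge(1-\beta)2^{-K}-1/n,
\]
whatever the table and the number of users.
\end{insecthm}
\begin{proof}
See Appendix~\ref{app:bits}. The test set consists of the addresses at which the
tables of two random databases agree.
\end{proof}

\subsection{Small Anonymity Sets}

\begin{insecthm}\label{v:code}
Let $\beta e^\epsilon<1$. There are $\rho>0$ and $\alpha<1$, depending only on
$\epsilon$ and $\beta$, such that every $\epsilon$-private mechanism with $u$ users
yields a $(K/\rho)$-smooth $K$-probe scheme for at least $(1-\alpha^u)n$ records.
Its table has $uK$ cells of the original size.
\end{insecthm}
\begin{proof}
Choose $\rho\in(0,1/2)$ so small that
$\alpha=2^{H(\rho)}\beta^{1-\rho}e^\epsilon<1$, where $H$ is the binary entropy.
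Call a list of $uK$ addresses \emph{good for $i$} if it has at least $\rho u$
disjoint sets of $K$ positions whose addresses each determine record $i$.

If all users query $i$, the batch is good for $i$ unless fewer than $\rho u$ users
avoid aborting. That has probability at most $2^{H(\rho)u}\beta^{(1-\rho)u}$. Change
the queries to $1$, one user at a time. The resulting batch fails to be good for $i$
with probability at most $\alpha^u$, and its distribution does not depend on $i$.
Hence some list is good for at least $(1-\alpha^u)n$ records. Fix the other records
to zero, and take the cells named in this list as the new table. To retrieve $i$,
choose one of its disjoint sets uniformly. Each position is read with probability at
most $1/(\rho u)=(K/\rho)/(uK)$.
\end{proof}

A $c$-smooth scheme errs with probability at most $c\zeta$ when a fraction $\zeta$
of its cells is corrupted, so lower bounds for locally decodable codes apply. Fix
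$\epsilon$ and $\beta$ as above, with one-bit records and cells. A constant $K\ge2$
requires $u=\Omega(n^{K/(K-1)})$~\cite{KT}. The case $K=3$ requires
$u\ge n^3/\mathrm{polylog}(n)$~\cite{AGKM}, and $K=2$ requires
$u=2^{\Omega(n)}$~\cite{KdW}.

\section{Four Pure $\epsilon$-Private PIR Systems}\label{sec:pos}

\subsection{Flooded Requests}

Our first system turns any $k$-probe scheme into a mechanism. Its parameters are a
length $f\ge k$, a probability $\pi$ and a number $D$ of cover requests.

\begin{framed}
\noindent\textbf{Algorithm 1: Flooded Requests (User with query $i$)}
\begin{enumerate}
\item With probability $1-\beta$, form a \emph{real payload}: sample $S_i$ and pad it
to $f$ addresses with independent uniform ones.
\item Otherwise abort and form a \emph{decoy payload}. With probability $\pi$ it is
$f$ copies of one uniform address. With probability $1-\pi$ it is $f$ independent
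uniform addresses.
\item Send the payload and $D$ independent uniform cover addresses, as $f+D$ separate
anonymous messages.
\item If the payload was real, decode record $i$ from the cells in $S_i$.
\end{enumerate}
\end{framed}

Fix a target user. The \emph{core histogram} $x\in\mathbb N^N$ counts the addresses
in the target's payload and in the cover requests of all users. The observation
arises from $x$ by adding the other users' payloads and shuffling. Those payloads
are independent of $x$ and of the target's query, so it suffices to bound likelihood
ratios of $x$.

Put $M=uD+f$, $\lambda=M/N$ and $z=x/\lambda$. The entries of $z$ have mean $1$. Let
$U(x)$ be the probability that $M$ uniform addresses have histogram $x$. Write
$L_i(x)U(x)$ for the probability of $x$ given a real payload for $i$, and $F(x)U(x)$
for its probability given a decoy. Thus
\begin{equation}\label{eq:mix}
\Pr(x\mid i)=\big((1-\beta)L_i(x)+\beta F(x)\big)\,U(x).
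\end{equation}
Let $(y)_r=y(y-1)\cdots(y-r+1)$ and $\kappa_r=M^r/(M)_r$, and define
\[
G_i(z)=\E\prod_{a\in S_i}z_a,\qquad
\Phi(x)=\frac1N\sum_a\frac{(x_a)_f}{\lambda^f}.
\]

\begin{seclem}\label{l:lik}
$L_i(x)=\E\big[\kappa_{|S_i|}\prod_{a\in S_i}z_a\big]$ and
$F(x)=1-\pi+\pi\kappa_f\Phi(x)$.
\end{seclem}
\begin{proof}
Mix a fixed multiset of $r$ addresses, with multiplicities $m_a$, with $M-r$ uniform
ones. The histogram equals $x$ with probability $(M-r)!\,N^{r-M}/\prod_a(x_a-m_a)!$,
or zero if some $x_a<m_a$. Dividing by $U(x)=M!\,N^{-M}/\prod_a x_a!$ gives
$\kappa_r\lambda^{-r}\prod_a(x_a)_{m_a}$. Apply this to $S_i$, to the empty multiset
and to $f$ copies of one address, and average.
\end{proof}

The next lemma is our main tool. It holds for every histogram, however unlikely.

\begin{floodlem}
Take a $c$-smooth, $(\epsilon_0,\delta)$-subset-private $k$-probe scheme with
$\delta>0$. For $\eta>0$ set
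\[
\pi=1-e^{-\eta},\qquad
\ell=\Big\lceil\frac1\eta\ln\Big(1+\frac{c}{\delta\pi}\Big)\Big\rceil,\qquad
f=2k(1+\ell),
\]
and suppose $uD\ge2kfN/\min(\eta,1)$. Then for all $i$, $j$ and $x$,
\[
L_i(x)\le e^{\epsilon_0+2\eta}L_j(x)+e^{3\eta}\delta F(x).
\]
If the scheme is regular, $e^{\epsilon_0+2\eta}$ may be replaced by $e^{\epsilon_0}$.
\end{floodlem}
\begin{proof}
See Appendix~\ref{app:flood}.
\end{proof}

\begin{secthm}[Composition]\label{s:comp}
Let $\epsilon>0$, $0<\beta<1$ and $0<\eta\le1$, and let $\delta$ be given
by~\eqref{eq:delta}. For any $(\epsilon,\delta)$-subset-private $k$-probe scheme,
Flooded Requests with the parameters of the lemma and $D=f$ is
$(\epsilon+3\eta)$-private whenever $u\ge2kN/\eta$. Its aborts are oblivious.
\end{secthm}
\begin{proof}
By the lemma and~\eqref{eq:delta},
\begin{align*}
(1-\beta)L_i+\beta F
&\le e^{\epsilon+2\eta}(1-\beta)L_j+\big(1+e^{3\eta}(e^\epsilon-1)\big)\beta F\\
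&\le e^{\epsilon+3\eta}\big((1-\beta)L_j+\beta F\big).
\end{align*}
Now use~\eqref{eq:mix}.
\end{proof}

The hypothesis is exactly the conclusion of Vulnerability Theorem~\ref{v:subset}.
For oblivious aborts, subset privacy is therefore necessary, and it is sufficient up
to an arbitrarily small loss in $\epsilon$.

\vspace{2mm}
\noindent\textbf{Costs.} We have $C_m=C_p=4k(1+\ell)$. For fixed $\epsilon$, $\beta$
and $\eta$ this is $O(k\log(2+c))$, and so at most $O(k\log(2+N))$.

\subsection{Flooded Chor Shares}

For one-bit records, let the addresses be the pairs $(l,v)\in[k]\times\F_2^n$, with
cell $\langle v,X\rangle$. As in~\cite{CGKS}, the user picks uniform vectors
$v_1,\dots,v_k$ whose sum is the $i$th unit vector, and sets
$S_i=\{(l,v_l):l\in[k]\}$. We run Algorithm~1 with $f=k$, $\pi=1$ and $D=1$, so that
$K=k+1$.

\begin{secthm}\label{s:chor}
For $K\ge3$, $0<\beta<1$ and $u\ge2K^32^n$, this mechanism is $\epsilon$-private with
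\[
\beta(e^\epsilon-1)=64(1-\beta)2^{-K}.
\]
\end{secthm}
\begin{proof}
See Appendix~\ref{app:chor}.
\end{proof}

\noindent\textbf{Costs.} The user downloads $K$ bits. Compare this with
Vulnerability Theorem~\ref{v:bits}, and suppose the quantity $\delta$
in~\eqref{eq:delta} satisfies $1/n\le\delta\le1$. With unlimited users, the least
number of one-bit answers is then
\[
K=\log_2\frac{1-\beta}{\beta(e^\epsilon-1)}+O(1),
\]
where the last term lies between $-1$ and $7$.

\subsection{Flooded Smooth Codes}

Shorter codes need fewer users. The next theorem is the converse of Vulnerability
Theorem~\ref{v:code}.

\begin{secthm}\label{s:code}
Fix $\epsilon>0$ and $0<\beta<1$. A $c$-smooth $q$-probe scheme with $N$ cells yields
an $\epsilon$-private mechanism on the same table, with abort probability $\beta$ and
$K=O((q+c)\log(q+c))$. It needs $O((q+c)N)$ users.
\end{secthm}
\begin{proof}
We may assume $\epsilon\le1$. Put $\epsilon_0=\epsilon/2$ and
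$\delta=\beta(e^{\epsilon_0}-1)/(1-\beta)$. Form $S_i'$ by adding to $S_i$
\[
m=\big\lceil c\ln(1+1/\delta)/(1-e^{-\epsilon_0})\big\rceil
\]
independent uniform addresses. If $A$ omits a fraction $\zeta$ of the table, then
$\Pr(S'_i\subseteq A)=(1-\zeta)^m\Pr(S_i\subseteq A)$. If
$c\zeta\le1-e^{-\epsilon_0}$, smoothness gives
$\Pr(S_j\subseteq A)\ge e^{-\epsilon_0}$ for every $j$. Otherwise
$(1-\zeta)^m\le\delta$. So the new scheme is $(\epsilon_0,\delta)$-subset-private. It
has $q+m$ probes and is $(c+m)$-smooth. Apply Security Theorem~\ref{s:comp} with
$\eta=\epsilon/6$.
\end{proof}

\noindent\textbf{Costs.} A linear locally decodable code with constantly many queries
and constant noise tolerance gives a probe scheme with constant $q$ and
$c$~\cite{KT}. The three-query linear binary code of length
$2^{2^{O((\log\log n)^3)}}$ in~\cite{BPP} thus gives constant cost with that many
users. For fixed $\epsilon,\beta>0$ with $\beta e^\epsilon<1$, constant cost with
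polynomially many users is possible if and only if there are polynomial-length probe
schemes with constant $q$ and $c$ and the same cell size.

\subsection{Flooded Curves}

To reach negligible $\epsilon$ with few users we need a short table and negligible
leakage to subset tests. Choose integers $h\ge1$ and $s\ge2$, and put
\[
t=4h,\qquad m=\lceil\log_s n\rceil,\qquad k=m(s-1)t+1.
\]
Let $\F$ be a field of characteristic two with $k<|\F|\le2k$. Fix distinct nonzero
$y_1,\dots,y_k\in\F$ and a set $B\subseteq\F$ of size $s$. Identify the indices with
points of $B^m$, and view the records as vectors over $\F$. Let $P$ be a
vector-valued polynomial of degree less than $s$ in each variable that equals record
$i$ at the point $i$, and is zero on the rest of $B^m$.

The addresses are the pairs $(l,v)\in[k]\times\F^m$, with cell $P(v)$. Thus
$N=k|\F|^m$, and only $|\F|^m$ cells need to be stored. The user draws uniform
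$r_1,\dots,r_t\in\F^m$ and sets
\[
\psi(y)=i+r_1y+\dots+r_ty^t,\qquad S_i=\{(l,\psi(y_l)):l\in[k]\}.
\]
Since $P\circ\psi$ has degree less than $k$, interpolation recovers $P(i)$. Any $t$
of the points $\psi(y_l)$ are independent and uniform. The scheme is regular and
$k$-smooth.

\begin{seclem}[after \cite{EGLNV}]\label{l:curve}
The curve scheme is $(0,4e^{-h})$-subset-private.
\end{seclem}
\begin{proof}
See Appendix~\ref{app:curve}.
\end{proof}

\begin{secthm}\label{s:curve}
Let $0<\gamma\le1$, $\sigma\ge1$ and $u\ge1$. There is a single-server
$2^{-\sigma}$-private mechanism with abort probability at most $2^{-\sigma}$ and
\[
K\le\lceil n^{1+\gamma}/u\rceil\,\Lambda,\qquad
\Lambda=(\sigma+\log_2(nu))^{O(1/\gamma)}.
\]
The server stores at most $n^{1+\gamma}\Lambda$ cells of $b+O(\log\Lambda)$ bits. If
$\sigma+\log u\le\mathrm{polylog}(n)$, one can instead have
$K\le\lceil n/u\rceil n^{o(1)}$ and $n^{1+o(1)}$ cells of $b+O(\log n)$ bits.
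\end{secthm}
\begin{proof}
Take $\beta=2^{-\sigma-1}/u$ and $h=\lceil\ln(81\cdot2^\sigma/\beta)\rceil$. Choose
$\pi$ and $f$ by the Flooding Lemma with $\eta=1$, $c=k$ and $\delta=4e^{-h}$. Then
$f=O(k(h+\log k))$. Let $D$ be the least integer with
\begin{equation}\label{eq:D}
D\ge6kf,\qquad uD\ge N\max\{2kf,\ 48k^2\ln(2^{\sigma+1}N)\}.
\end{equation}
Only $uD\ge2kfN$ is needed here; the other conditions serve
Section~\ref{sec:abort}. As $4e^3<81$, the regular case of the lemma gives
\begin{equation}\label{eq:curve}
L_i\le L_j+81e^{-h}F.
\end{equation}
By~\eqref{eq:mix}, every likelihood ratio is at most
$1+81e^{-h}/\beta\le1+2^{-\sigma}$.

For the sizes, $k\le mst$ and $s^m\le sn$ give $|\F|^m\le(2mt)^m sn$. Take
$s=\lceil(2t\lceil\log_2n\rceil)^{1/\gamma}\rceil$. Then $2mt\le s^\gamma$, so
$|\F|^m\le(sn)^{1+\gamma}$. Each of $s$, $k$, $f$ and $\ln N$ is
$(\sigma+\log_2(nu))^{O(1/\gamma)}$, and $K=f+D$ is as claimed. For the last
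statement take $s=2^{\lceil\sqrt{\log_2n}\rceil}$. Then $s$, $k$, $f$ and $(2mt)^m$
are all $n^{o(1)}$.
\end{proof}

\noindent\textbf{Costs.} With $u=\lceil n^{1+\gamma}\rceil$ and $\sigma=\log_2^2n$,
both $C_m$ and $C_p$ are polylogarithmic. Changing the queries of \emph{all} users
then changes the probability of any observation by a factor of at most
$e^{u2^{-\sigma}}=1+n^{-\omega(1)}$.

\vspace{2mm}
\noindent\textbf{Practical values.} The gain is asymptotic. For $n=u=10^6$,
$\sigma=40$ and $m=2$, the curve already has about $6\cdot10^5$ points, so we do not
propose the scheme for databases of this size.

\section{Removing Aborts}\label{sec:abort}

A user who aborts may try again, and a visible retry would reveal the abort. We give
two always-correct variants of Flooded Curves. Each departs from the mechanisms of
Section~\ref{sec:def}, as Vulnerability Theorem~\ref{v:subset} requires.

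\subsection{One Server with a Fallback}

Keep the parameters of Security Theorem~\ref{s:curve} and put $\xi=1/(2k)$. A batch
is \emph{overloaded} if some address occurs in it more than $(1+\xi)\lambda$ times.

\begin{framed}
\noindent\textbf{Algorithm 2: Flooded Curves with Fallback}
\begin{enumerate}
\item Every user sends its requests as in Algorithm~1.
\item If the batch is overloaded, the server sends the database to every user, and
the protocol ends.
\item Otherwise the server returns the requested cells. Each user who sent a decoy
then openly asks for the database and receives it.
\end{enumerate}
\end{framed}

The adversary now learns who sent decoys, but only in balanced batches. There the
cover traffic is enough to hide the query.

\begin{secthm}\label{s:fall}
With a passive server and honest users, Algorithm~2 is always correct and
$2^{-\sigma}$-private. With probability at least $1-2^{-\sigma}$ it ends after one
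round with no full download. For $\sigma\ge\log_2n$, its expected cost per user is at
most $K+1$.
\end{secthm}
\begin{proof}
See Appendix~\ref{app:fall}.
\end{proof}

\subsection{Several Servers, One of Them Honest}

In the setting of~\cite{TDG} there are $d$ replicas, of which $d_a<d$ are corrupt,
and the adversary cannot read requests to the others. Here no fallback is needed.
Each user sends a real payload to one uniformly chosen server and an independent
decoy to each of the others. It also sends $D$ cover requests to every server.

\begin{secthm}\label{s:multi}
With the curve scheme, $h=\lceil\ln(81d\,2^\sigma)\rceil$, and $\pi,f,D$ chosen as in
Security Theorem~\ref{s:curve}, this one-round system is always correct and is
$2^{-\sigma}$-private against any $d_a<d$ servers. Each server's storage and
worst-case cost per user obey the first bounds of that theorem, with
$\Lambda=(\sigma+\log_2(nd))^{O(1/\gamma)}$.
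\end{secthm}
\begin{proof}
Let $x^1,\dots,x^{d_a}$ be the core histograms at the corrupt servers. Under query
$i$, their probability divided by $\prod_lU(x^l)$ is
\[
\frac1d\sum_{l=1}^{d_a}L_i(x^l)\prod_{l'\ne l}F(x^{l'})
+\frac{d-d_a}{d}\prod_{l=1}^{d_a}F(x^l).
\]
By~\eqref{eq:curve}, this exceeds its value under $j$ by at most
$81e^{-h}(d_a/d)\prod_lF(x^l)$. The second term is common to $i$ and $j$, so the ratio
is at most $1+81e^{-h}d_a/(d-d_a)\le1+2^{-\sigma}$. The sizes are estimated as before.
\end{proof}

\section{Comparative Evaluation}\label{sec:cmp}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\hline
 & $\epsilon$ & $\delta$ & Aborts & Users & Cost\\
\hline
Ishai et al.~\cite{IKLM} & $0$ & $1/\mathrm{poly}(n)$ & none & $\mathrm{poly}(n)$ & $O(n^\gamma)$\\
One dummy request & constant & $>0$ & none & $O(n\log\frac1\delta)$ & $2$\\
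Flooded Chor Shares & $\le64\cdot2^{-K}/\beta$ & $0$ & $\beta$ & $2K^32^n$ & $K$\\
Flooded Smooth Codes & constant & $0$ & constant & $O(qN)$ & $O(q\log q)$\\
Flooded Curves & negligible & $0$ & negligible & $n^{1+\gamma}$ & polylog\\
\quad with fallback & negligible & $0$ & none & $n^{1+\gamma}$ & polylog, expected\\
\quad with $d_a<d$ & negligible & $0$ & none & $n^{1+\gamma}$ & $d\cdot$polylog\\
\hline
\end{tabular}
\caption{Privacy and cost per user. All rows but the last use one server. The
smooth-code row assumes $q\ge2$ and $c=O(q)$.}\label{tab}
\end{table}

Table~\ref{tab} collects the schemes. Its second row is the composition of dummy and
anonymous requests considered in~\cite{TDG}, with one real and one uniform request
per user to an unencoded database. By Security Lemma~\ref{l:lik} its likelihood ratio
is $x_i/x_j$. A Chernoff bound then gives $(\epsilon,\delta)$-privacy with
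$O(n\epsilon^{-2}\log(1/\delta))$ users, for $\epsilon\le1$ and $\delta\le1/2$. At
the same cost of two one-bit answers, pure privacy with fixed $\beta e^\epsilon<1$
needs $2^{\Omega(n)}$ users under any encoding.

The two notions thus use anonymity differently. For $\delta>0$, more users lower
$\epsilon$ at no extra cost per user. For $\delta=0$, the number of users limits the
length of the code that can be used, while the download limits how small $\epsilon$
can be.

\section{Conclusions}\label{sec:end}

An ideal anonymity system can give nearly perfect worst-case privacy at
polylogarithmic cost, even against a single untrusted server. A large anonymity set
does not suffice for this, since the queries must already withstand subset tests.
When they do, flooding controls the remaining leakage. Our lower bounds concern
one-round table lookups with aborts decided in advance. They do not cover protocols
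in which users communicate through the server over several rounds. Finding
subset-private schemes with practical parameters remains open.

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Vulnerability Theorem~\ref{v:bits} (Short Downloads)}\label{app:bits}
\begin{proof}
Draw independent uniform $X,X'\in\{0,1\}^n$ and let $A=\{a:T_X[a]=T_{X'}[a]\}$. We
first show that, for every outcome and all $i,j$,
\begin{equation}\label{eq:gap}
|p_i(A)-p_j(A)|\le\beta(e^\epsilon-1).
\end{equation}
If $X=X'$, both probabilities are $1$. Otherwise pick $l$ with $X_l\ne X'_l$. No
subset of $A$ determines record $l$, so $p_l(A)\le\beta$. By Vulnerability
Theorem~\ref{v:subset}, the largest of $p_1(A),\dots,p_n(A)$ is at most $e^\epsilon$
times the smallest. This gives~\eqref{eq:gap}.

For a fixed set $R$ of at most $K$ addresses, define
\[
\varphi(R,i)=\E\big[\mathbf 1(R\subseteq A)(-1)^{X_i+X'_i}\big]
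=\sum_{y\in\{0,1\}^R}\Big(\E\big[\mathbf 1(T_X|_R=y)(-1)^{X_i}\big]\Big)^2\ge0.
\]
The functions $(-1)^{X_i}$ are orthonormal, so Bessel's inequality gives
$\sum_i\varphi(R,i)\le\sum_y\Pr(T_X|_R=y)=1$. Hence some $i$ has
$\E\,\varphi(R_1,i)\le1/n$.

If $R$ determines record $i$, then $\varphi(R,i)=\sum_y\Pr(T_X|_R=y)^2\ge2^{-K}$.
Hence $\E\,\varphi(R_i,i)\ge(1-\beta)2^{-K}$. Subtracting and using~\eqref{eq:gap},
\[
(1-\beta)2^{-K}-\frac1n
\le\E_{X,X'}\big[(p_i(A)-p_1(A))(-1)^{X_i+X'_i}\big]
\le\beta(e^\epsilon-1).\qedhere
\]
\end{proof}

\subsection{Proof of the Flooding Lemma}\label{app:flood}
\begin{proof}
Put $\tau=e^{\eta/k}$ and $z'_a=\min(z_a,\tau)$. We bound $G_i(z')$ by subset
privacy, and the remainder of $G_i(z)$ by the flood term $\Phi$.

\emph{The truncated histogram.} For $w\in[0,1]^N$, let a random set $A$ contain each
$a$ independently with probability $w_a$. Then $G_i(w)=\E_A\Pr(S_i\subseteq A)$, so
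\begin{equation}\label{eq:cube}
G_i(w)\le e^{\epsilon_0}G_j(w)+\delta.
\end{equation}
Take $w=z'/\tau$. Since $|S_i|\le k$, we have $G_i(z')\le\tau^kG_i(w)$. In general
$\tau^kG_j(w)\le e^\eta G_j(z)$, because $w\le z$. For a regular scheme
$\tau^kG_j(w)=G_j(z')\le G_j(z)$. Put $\theta=1$ in the regular case and
$\theta=e^\eta$ otherwise. Then
\begin{equation}\label{eq:low}
G_i(z')\le\theta e^{\epsilon_0}G_j(z)+e^\eta\delta.
\end{equation}

\emph{The large entries.} If no $a\in S_i$ has $z_a>\tau$, the products of $z$ and
$z'$ over $S_i$ agree. Otherwise the product of $z$ is at most the $k$th power of its
largest factor. By smoothness,
\[
G_i(z)\le G_i(z')+\frac cN\sum_{a:\,z_a>\tau}z_a^k.
\]
Let $z_a>\tau$. As $\lambda\ge2kf/\eta$,
\[
z_a-\sqrt{z_a}\ge\sqrt\tau-1\ge\frac{\eta}{2k}\ge\frac f\lambda.
\]
Thus $x_a-f\ge\lambda\sqrt{z_a}$, and
\[
\frac{(x_a)_f}{\lambda^f}\ge z_a^{f/2}=z_a^k\,z_a^{k\ell}
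\ge z_a^k\,e^{\eta\ell}\ge\frac{c}{\delta\pi}\,z_a^k.
\]
All terms of $\Phi$ are nonnegative, so summing gives
\begin{equation}\label{eq:high}
G_i(z)\le G_i(z')+\delta\pi\Phi(x).
\end{equation}

\emph{Combining the bounds.} By Security Lemma~\ref{l:lik} and $\kappa_f\ge1$, we have
$F\ge e^{-\eta}+\pi\Phi$. Therefore \eqref{eq:low} and~\eqref{eq:high} give
\[
G_i(z)\le\theta e^{\epsilon_0}G_j(z)+e^{2\eta}\delta F(x).
\]
Write $\bar\eta=\min(\eta,1)$. Since $M\ge k^2/\bar\eta$, every $r\le k$ satisfies
\[
1\le\kappa_r\le\kappa_k\le\Big(1-\frac{k^2}{2M}\Big)^{-1}\le1+\bar\eta\le e^\eta.
\]
Multiply the bound on $G_i(z)$ by $\kappa_k$. In the regular case $L_i=\kappa_kG_i$
and $L_j=\kappa_kG_j$. In general $L_i\le\kappa_kG_i$ and $G_j\le L_j$. Both claims
follow.
\end{proof}

\subsection{Proof of Security Theorem~\ref{s:chor} (Chor Shares)}\label{app:chor}
\begin{proof}
Write $z_l(v)=z_{(l,v)}$. All norms and Fourier coefficients are taken under the
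uniform probability measure. As $G_i$ is a convolution evaluated at the $i$th unit
vector,
\[
G_i(z)=\sum_{\omega\in\F_2^n}(-1)^{\omega_i}\prod_{l=1}^k\widehat{z_l}(\omega).
\]
For $\omega\ne0$, the coefficient $\widehat{z_l}(\omega)$ is the difference of the
integrals of $z_l\ge0$ over two sets of measure $1/2$. By H\"older's inequality each
integral lies in $[0,2^{-(1-1/k)}\|z_l\|_k]$, and so does
$|\widehat{z_l}(\omega)|$. We use this for $l\ge3$. For the first two factors,
Cauchy--Schwarz, Parseval and $k\ge2$ give
\[
\sum_\omega|\widehat{z_1}(\omega)\widehat{z_2}(\omega)|
\le\|z_1\|_2\|z_2\|_2\le\|z_1\|_k\|z_2\|_k.
\]
The term $\omega=0$ cancels in $G_i-G_j$, and $(k-2)(1-1/k)\ge k-3$. With the
inequality of arithmetic and geometric means we obtain
\[
|G_i(z)-G_j(z)|\le2^{4-k}\prod_l\|z_l\|_k
\le2^{4-k}\cdot\frac1k\sum_l\|z_l\|_k^k=2^{4-k}\|z\|_k^k.
\]

Next, $(x_a)_k/\lambda^k\ge(z_a-k/\lambda)_+^k$. Also $\|z\|_k\ge1$, since $z$ has
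mean $1$. Minkowski's inequality gives
\[
\Phi(x)^{1/k}\ge\|z\|_k-k/\lambda\ge(1-k/\lambda)\|z\|_k.
\]
Here $N=k2^n$, so $\lambda\ge2k^2$ and
$\Phi(x)\ge(1-k^2/\lambda)\|z\|_k^k\ge\|z\|_k^k/2$.

By Security Lemma~\ref{l:lik}, $L_i=\kappa_kG_i$ and $F=\kappa_k\Phi$. Hence
$L_i\le L_j+2^{5-k}F$. By~\eqref{eq:mix} every likelihood ratio is at most
$1+2^{5-k}(1-\beta)/\beta$. Substituting $k=K-1$ proves the theorem.
\end{proof}

\subsection{Proof of Security Lemma~\ref{l:curve} (Curves)}\label{app:curve}
\begin{proof}
Fix $A$, and let $E_l$ be the event $(l,\psi(y_l))\notin A$. Its probability $\mu_l$
does not depend on the query, and any $t$ of these events are independent. For
$J\subseteq[k]$, let $\Sigma_r$ be the $r$th elementary symmetric polynomial in
$(\mu_l)_{l\in J}$. By the Bonferroni inequalities, the probability that no $E_l$
with $l\in J$ occurs lies between $\sum_{r<t}(-1)^r\Sigma_r$ and
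$\sum_{r\le t}(-1)^r\Sigma_r$.

This interval is the same for every query. It also contains
$\prod_{l\in J}(1-\mu_l)$, the value for fully independent events. If
$\sum_{l\in J}\mu_l\le h$, its length is
\[
\Sigma_t\le h^t/t!\le(e/4)^{4h}\le e^{-h}.
\]
If $\sum_{l=1}^k\mu_l\le h$, take $J=[k]$. The probabilities $\Pr(S_i\subseteq A)$
then differ by at most $e^{-h}$. Otherwise some initial segment $J$ has sum in
$(h-1,h]$, and every $i$ satisfies
$\Pr(S_i\subseteq A)\le e^{1-h}+e^{-h}\le4e^{-h}$.
\end{proof}

\subsection{Proof of Security Theorem~\ref{s:fall} (Fallback)}\label{app:fall}
\begin{proof}
Every user receives either the cells of a real payload or the database, so the system
is always correct.

\emph{Privacy.} Condition on the other users' payloads and on which of them are
decoys, and reveal these to the adversary. They are independent of the target's
query, its coins and the cover requests. Whether the batch is overloaded is now a
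function of $x$. The observation is generated, without further use of the query, from
$x$ and, if there is no overload, from the bit that says whether the target sent a
decoy. There are three cases.

If the batch is overloaded, the probability of $x$ is~\eqref{eq:mix}, and the ratio
is at most $1+2^{-\sigma}$ as in Security Theorem~\ref{s:curve}.

If there is no overload and the target sent a decoy, the probability is
$\beta F(x)U(x)$ under every query.

If there is no overload and the target's payload was real, the probability is
$(1-\beta)\kappa_kG_i(z)U(x)$. The core histogram is part of the batch, so
$z\le1+\xi$. Since $z$ has mean $1$, the mean of $(1-z)_+$ equals that of $(z-1)_+$,
which is at most $\xi$. By $k$-smoothness,
\[
G_j(z)\ge1-\sum_a\Pr(a\in S_j)(1-z_a)_+\ge1-k\xi=\tfrac12.
\]
Apply~\eqref{eq:cube} to $w=z/(1+\xi)$, with $\epsilon_0=0$ and $\delta=4e^{-h}$. By
regularity and $(1+\xi)^k\le2$,
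\[
G_i(z)\le G_j(z)+8e^{-h}\le(1+16e^{-h})G_j(z)\le(1+2^{-\sigma})G_j(z).
\]

\emph{Cost.} Some user sends a decoy with probability at most
$u\beta=2^{-\sigma-1}$. Condition on none doing so. The number of occurrences of a
fixed address is then a sum of independent indicators, one for each user's probe set
and one for each uniform request. By~\eqref{eq:D} its mean is
\[
u(f+D)/N\le\lambda(1+f/D)\le\lambda(1+\xi/3).
\]
As $(1+\xi/2)(1+\xi/3)\le1+\xi$, the Chernoff bound shows that it exceeds
$(1+\xi)\lambda$ with probability at most
$\exp(-\xi^2\lambda/12)=\exp(-\lambda/(48k^2))$. By~\eqref{eq:D} this is at most
$2^{-\sigma-1}/N$. A union bound over the addresses shows that a full download occurs
with total probability at most $2^{-\sigma}$. It adds at most $2^{-\sigma}n$ to the
expected cost per user, which is at most $1$ when $\sigma\ge\log_2n$.
\end{proof}

\end{document}
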